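# Generalization for Bayesian Sets without stability

Claude

*Autonomous unpublished manuscript*

**Abstract** A few examples are often enough for Bayesian Sets to find more items of the same kind, even though its model treats correlated features as independent. Letham, Rudin and Heller (2013) supported this observation with a generalization bound that allows any dependence among the features and does not involve their number. Their proof uses seven lemmas and a theorem on algorithmic stability. We give a proof of a few lines, using only the variance of a sample mean and Markov's inequality. It shows that for a seed of $m$ items, with probability at least $1-\delta$, the expected score of a new item is within $1/\sqrt{4m\delta}$ of the average score of the seed. This implies the original theorem for every seed size, with a smaller constant, no remainder term, and no dependence on the prior or on the rarest feature.

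**Keywords** Bayesian Sets · Set completion · Generalization bounds · Dependent features

## 1 Introduction

Our goal is to explain, as simply as possible, why the Bayesian Sets score generalizes when features are dependent. The question comes from the list growing system of Letham et al. (2013). A user supplies a seed of examples, such as two festivals in Boston, and the system ranks candidate items by the internet domains on which they appear. There are very many domains, and two sites about the same city will tend to mention the same events. A guarantee for this setting must therefore tolerate both high dimension and correlation.

Letham et al. prove two such guarantees. The first has a short proof, but it weakens as the number of features grows. The second, their main theorem, is free of the number of features. It is obtained from a much longer analysis of how the score changes when one seed item is deleted, and we know of no other proof of it in the literature.

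Our contribution is a direct proof of the main theorem, in a stronger form. We start from the same observation as their short proof: the generalization gap is controlled by the average error in the estimated feature frequencies. They bound all of these errors simultaneously, which is where the number of features enters. We take the mean square of the average instead. Expectation is linear whatever the dependence among features, so the number of features cancels and no stability analysis is needed.

## 2 Algorithm

We recall the Bayesian Sets ranking algorithm of Ghahramani and Heller (2005), with the normalization of Letham et al. (2013).

*Feature space:* An item is a vector $x\in\{0,1\}^N$, and the seed $S=(x^1,\dots,x^m)$ consists of $m\ge1$ items. We write

$$\mu_j:=\frac1m\sum_{s=1}^m x_j^s$$

for the frequency of feature $j$ in the seed.

*Ranking:* Feature $j$ has a Beta prior with hyperparameters $\alpha_j,\beta_j>0$. Let $\gamma_{\min}:=\min_j\min\{\alpha_j,\beta_j\}$ and $L:=\log(1+m/\gamma_{\min})$. Items are ranked by the score

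$$f_S(x):=\frac1{NL}\sum_{j=1}^N\left[x_j\log\left(1+\frac{m\mu_j}{\alpha_j}\right)+(1-x_j)\log\left(1+\frac{m(1-\mu_j)}{\beta_j}\right)\right].\tag{1}$$

This is Eq. (2) of Letham et al., whose normalizer $Z(m)$ equals $NL$.

## 3 Theoretical results

Throughout, the seed items are independent draws from an arbitrary distribution $\mathcal D$ on $\{0,1\}^N$, and $\delta\in(0,1)$. The features within an item may depend on one another in any way. Let $p_j:=\mathbb P_{x\sim\mathcal D}(x_j=1)$, and define the generalization gap

$$\Delta:=\frac1m\sum_{s=1}^m f_S(x^s)-\mathbb E_{x\sim\mathcal D}[f_S(x)].$$

The main theorem of Letham et al. (2013, Theorem 1) assumes $m\ge2$ and $p_{\min}:=\min_j\min\{p_j,1-p_j\}>0$. It states that, with probability at least $1-\delta$,

$$\mathbb E_{x\sim\mathcal D}[f_S(x)]\ge\frac1m\sum_{s=1}^m f_S(x^s)-\sqrt{\frac1{2m\delta}+\frac6{g(m)\delta}+O\left(\frac1{m^2\log m}\right)},\tag{2}$$

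where

$$g(m):=\bigl(\gamma_{\min}+(m-1)p_{\min}\bigr)\log\left(1+\frac{m-1}{\gamma_{\min}}\right).$$

We derive it from a bound on the mean square of the gap.

**Proposition 1** *For every $m\ge1$, every $\mathcal D$, and all positive hyperparameters,*

$$\mathbb E_S[\Delta^2]\le\frac1{mN}\sum_{j=1}^N p_j(1-p_j)\le\frac1{4m}.$$

The proof writes $\Delta$ as an average of the errors $\mu_j-p_j$, each multiplied by a number in $[-1,1]$, and then squares. Markov's inequality turns the proposition into our main result. Both steps are given in full in the supplement below.

**Theorem 1** *For every $m\ge1$, every $\mathcal D$, and all positive hyperparameters, with probability at least $1-\delta$ over the seed,*

$$\left|\frac1m\sum_{s=1}^m f_S(x^s)-\mathbb E_{x\sim\mathcal D}[f_S(x)]\right|\le\sqrt{\frac1{4m\delta}}.\tag{3}$$

*In particular, for all $m\ge2$, inequality (2) holds with probability at least $1-\delta$, with its remainder term equal to zero.*

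The comparison with (2) does not depend on the sign of the original remainder. Before it is expanded, the square root obtained by Letham et al. is $\sqrt{(1+12m\eta)/(2m\delta)}$, where $\eta\ge0$ is a stability constant. For every $m$ and $\delta$, this is at least $\sqrt2$ times the right side of (3).

Neither $p_{\min}$ nor $\gamma_{\min}$ appears in (3), so rare features and weak priors do not harm the guarantee. Features with $p_j$ near 0 or 1 are in fact the ones that contribute least to the bound in Proposition 1.

If we use an exponential in place of the square, the same argument improves the dependence on $\delta$. This additional result is not needed for Theorem 1.

**Proposition 2** *In the setting of Theorem 1, with probability at least $1-\delta$,*

$$|\Delta|\le\sqrt{\frac1{2m}\log\frac2\delta}.$$

Proposition 1 of Letham et al. is the one-sided bound with $\log(2N/\delta)$ in place of $\log(2/\delta)$. Thus one need not choose between logarithmic dependence on $\delta$ and independence of $N$.

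## 4 Related work

The closest work is that of Letham et al. (2013). They prove (2) by establishing pointwise hypothesis stability and applying a theorem of Bousquet and Elisseeff (2002). Their route passes through a recursion for binomial central moments, a series expansion of an inverse binomial moment, three lemmas comparing logarithms at seed sizes $m$ and $m-1$, and a leave-one-out calculation. We use none of these. Our first step, however, is theirs: the inequality $\Delta\le\frac1N\sum_j|\mu_j-p_j|$ is Eq. (S2) of their supplement, where it is followed by a union bound. We rederive it and show that it is already enough for their main theorem.

It is well known that linear predictors with bounded norm can generalize at a rate independent of the dimension (Bartlett and Mendelson 2002; Kakade et al. 2008), and Theorem 1 is an instance of that phenomenon. The general results rest on symmetrization, Rademacher complexity and the bounded differences inequality. These tools can be skipped here because no nonlinear loss is applied to the score. What remains is the standard computation of the mean squared error of a sample mean vector (see, *e.g.*, Shawe-Taylor and Cristianini 2004, Chap. 4).

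The use of convexity to bound exponential moments of an average of dependent variables, as in Proposition 2, goes back to Hoeffding (1963, Sect. 5). Louart and Tan (2026) give a recent treatment of sums under arbitrary dependence. We claim no novelty for any of these probabilistic tools.

## 5 Conclusions

We showed that the generalization theorem for Bayesian Sets follows from one property of the normalized score: it is affine in the item, with each slope at most $1/N$ in absolute value. The resulting proof is elementary and gives a tighter bound under fewer assumptions.

Like the original theorem, our result compares the scores of relevant items with the scores of an independently sampled seed. It does not say how irrelevant items are scored, and it does not cover seeds enlarged by feedback from the ranking. A guarantee for a complete list growing system would have to address both points.

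---

# Supplement

This supplement proves Proposition 1 and Theorem 1. Two further subsections, which the main proof does not use, discuss the prior and prove Proposition 2.

## S1 Proofs

*Proof of Proposition 1.* Fix the seed, and set

$$a_j:=\frac1L\log\left(1+\frac{m\mu_j}{\alpha_j}\right),\qquad b_j:=\frac1L\log\left(1+\frac{m(1-\mu_j)}{\beta_j}\right).$$

Since $0\le\mu_j\le1$ and $\alpha_j,\beta_j\ge\gamma_{\min}$, both numbers lie in $[0,1]$. By (1),

$$f_S(x)=\frac1N\sum_{j=1}^N\bigl[b_j+(a_j-b_j)x_j\bigr].$$

Averaging over the seed replaces $x_j$ by $\mu_j$, and averaging over $x\sim\mathcal D$ replaces it by $p_j$. Subtracting gives

$$\Delta=\frac1N\sum_{j=1}^N(a_j-b_j)(\mu_j-p_j),\qquad |a_j-b_j|\le1.\tag{4}$$

The square of an average is at most the average of the squares, so for every seed,

$$\Delta^2\le\frac1N\sum_{j=1}^N(\mu_j-p_j)^2.$$

Now take expectations over the seed. Each $\mu_j$ is the mean of $m$ independent Bernoulli($p_j$) variables, so $\mathbb E_S[(\mu_j-p_j)^2]=p_j(1-p_j)/m\le1/(4m)$. □

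*Proof of Theorem 1.* By Markov's inequality and Proposition 1,

$$\mathbb P\left(\Delta^2>\frac1{4m\delta}\right)\le4m\delta\,\mathbb E_S[\Delta^2]\le\delta,$$

which proves (3). For $m\ge2$ we have $g(m)>0$, so $\frac1{4m\delta}\le\frac1{2m\delta}+\frac6{g(m)\delta}$. Hence (3) implies (2) with zero remainder. □

### S1.1 The role of the prior

The prior enters the proof only through the bound $|a_j-b_j|\le1$, which holds for each seed separately. For a fixed set of features, all of our results therefore remain true when the hyperparameters are chosen after seeing the seed, provided they are positive and $L$ is computed from them. This is useful because in practice the prior is often estimated from data.

No constant smaller than $1/4$ makes Proposition 1 true for all priors and seed sizes. To see this, take $N=1$, $p_1=1/2$ and $\beta_1=1$, and let $\alpha_1\to0$ with $m$ fixed. Then $L\to\infty$ and $b_1\to0$. Also $a_1\to1$ if $\mu_1>0$, while $a_1=0$ if $\mu_1=0$. There are finitely many possible seeds, so (4) gives

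$$m\,\mathbb E_S[\Delta^2]\longrightarrow m\,\mathbb E_S\left[\left(\mu_1-\tfrac12\right)^2\mathbb 1_{[\mu_1>0]}\right]=\frac{1-m2^{-m}}4.$$

The right side tends to $1/4$ as $m$ grows.

### S1.2 Bayesian Sets and exponential tails

We use Hoeffding's lemma (Hoeffding 1963): if a random variable $Y$ takes values in $[0,1]$, then $\mathbb E[e^{u(Y-\mathbb EY)}]\le e^{u^2/8}$ for every real $u$.

*Proof of Proposition 2.* Let $\lambda>0$. Applying the lemma with $u=\pm\lambda/m$ to the independent variables $x_j^1,\dots,x_j^m$ and multiplying gives $\mathbb E_S[e^{\pm\lambda(\mu_j-p_j)}]\le e^{\lambda^2/(8m)}$. By (4), convexity of the exponential, and the inequality $e^{|t|}\le e^t+e^{-t}$,

$$\mathbb E_S\bigl[e^{\lambda|\Delta|}\bigr]\le\frac1N\sum_{j=1}^N\mathbb E_S\bigl[e^{\lambda|\mu_j-p_j|}\bigr]\le2e^{\lambda^2/(8m)}.$$

For $\epsilon>0$, Markov's inequality with $\lambda=4m\epsilon$ yields $\mathbb P(|\Delta|>\epsilon)\le2e^{-2m\epsilon^2}$. The right side equals $\delta$ when $\epsilon=\sqrt{\log(2/\delta)/(2m)}$. □
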